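# REGULAR VARIATION AND CONVERGENCE OF PENALTY TRAJECTORIES IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the differentiable, strictly convex penalty functions θ for which the minimizers of $\Phi_0+r\sum_i\theta(\Phi_i/r)$ converge as $r\to0$. The programs considered are strictly feasible, have a nonempty compact optimal set and satisfy the usual condition for uniqueness of these minimizers. Convergence holds for all linear programs if and only if $s\mapsto\theta'(-s)$ belongs to one of a family of classes of regular variation indexed by $p\in[-\infty,1]$. It holds for all tubular programs if and only if moreover $p<1$, and for all convex programs if and only if $0<p<1$. The limit is an explicit center of the optimal set, which depends on θ only through $p$. We also find the exact condition for programs with a Hölderian error bound. This yields a barrier which selects the analytic center in semialgebraic and in semidefinite programming, without strict complementarity.

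**Keywords.** Convex Programming, Penalty Methods, Regular Variation, Tubular Functions, Analytic Center.

**MSC 2020.** 90C25, 90C05, 90C22, 26A12.

## 1. Introduction

A standard way to solve the convex program

$$(\mathrm{CP}_0)\qquad \operatorname{Inf}\{\Phi_0(x)\,:\,\Phi_i(x)\le0,\ i=1,\dots,M\}$$

is to choose a penalty or barrier function θ and to follow, as $r$ decreases to 0, the solution $x_r$ of

$$(\mathrm{CP}_r)\qquad \operatorname{Inf}\Big\{F_r(x):=\Phi_0(x)+r\sum_{i=1}^M\theta\Big(\frac{\Phi_i(x)}r\Big)\,:\,x\in\mathbb R^N\Big\}.$$

The cluster points of the trajectory $(x_r)$ are optimal. If $(\mathrm{CP}_0)$ has several solutions, one wants to know whether the trajectory converges, and which solution it selects.

A series of sufficient conditions has been found. The logarithmic barrier selects the analytic center under strict complementarity (McLinden [15]) and for analytic convex data (Monteiro and Zhou [16]). The exponential penalty selects a lexicographic center for linear data (Cominetti and San Martín [9]) and for quasianalytic data (Alvarez [2]); see also [1]. General penalty functions were studied by Auslender, Cominetti and Haddou [4] and by Cominetti [8]. Champion [7] then proved convergence for *tubular* data, under two hypotheses on the nonlinear averages associated with θ. He asked whether the limit defining these averages always exists, and whether every reasonable average comes from some θ.

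Several counterexamples are also known. Trajectories may oscillate for the usual penalty functions [7, §5.3], and for the logarithmic barrier they may do so with $C^\infty$ data (Gilbert, Gonzaga and Karas [10]). Bolte and Pauwels [6] and Ji, Dudík, Schapire and Telgarsky [14] give related examples where the oscillation comes from the regularizing function or the loss. In semidefinite programming the central path converges [11, 13], but it may miss the analytic center (Halická, de Klerk and Roos [13]).

Here we give conditions on θ which are both necessary and sufficient. We assume that θ is differentiable and strictly convex, and that the programs satisfy hypothesis $(H_0)$ of §2, which includes Slater's condition. Roughly speaking, θ is of *type* $p$ if $\theta'(-s)$ behaves like $s^{p-1}$ at infinity. The exponential penalty, the inverse barrier and the logarithmic barrier have types $-\infty$, $-1$ and $0$. Our main result (theorem 5.1) reads as follows.

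| The trajectory converges for all | if and only if θ has a type $p$ with |
|---|---|
| linear programs | $-\infty\le p\le1$ |
| tubular programs | $-\infty\le p<1$ |
| programs with a Hölderian error bound | $0<p<1$, or $p\in\{0,1\}$ and an explicit growth condition |
| convex programs | $0<p<1$ |

The limit is always a solution which we call the $p$-center. So the selection rules that these methods can implement form a one-parameter family. Within it, the analytic center is an endpoint of the range in which no regularity of the data is needed. No θ selects it in every convex program, but some do so in every semialgebraic one.

The main new point is the necessity of the four conditions. In the second row, sufficiency is essentially the theorem of [7], and we use the translation argument of that paper. In the last row, it extends the case $\theta(z)=-(-z)^p$, which is a Tikhonov regularization and falls under Attouch's selection principle [3]. The classes of functions that appear are those of Karamata and de Haan [5, 12], familiar from extreme value theory.

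Section 2 contains the assumptions and a basic inequality. Types and centers are defined in §3, where we also answer the two questions of [7] in the negative. In §4 we show that convergence in linear programming forces θ to have a type. The classification is completed in §5, which ends with an extension to matrix constraints.

## 2. The penalty scheme

A program is **admissible** if it satisfies

$$(H_0)\quad\begin{cases}\Phi_0:\mathbb R^N\to\mathbb R\cup\{+\infty\}\text{ is closed, proper and convex},\\ \Phi_1,\dots,\Phi_M:\mathbb R^N\to\mathbb R\text{ are convex},\\ \text{the optimal set }S\text{ is nonempty and compact},\\ \text{some }\bar x\in\operatorname{dom}\Phi_0\text{ satisfies }\Phi_i(\bar x)<0\text{ for all }i\ge1,\\ (\Phi_0,\dots,\Phi_M)\text{ is constant on no nontrivial segment of }\operatorname{dom}\Phi_0.\end{cases}$$

Unless otherwise stated, programs are admissible and the penalty function satisfies

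$$(H_1)\quad\begin{cases}\operatorname{dom}\theta=\,]-\infty,\eta[\text{ with }\eta\in[0,+\infty],\text{ and }\theta(z)\to+\infty\text{ as }z\to\eta,\\ \theta\text{ is differentiable, and }\theta'\text{ is an increasing bijection onto }]0,+\infty[.\end{cases}$$

This is the setting of [7] with the scaling $\alpha(r)=r$, Slater's condition, and θ differentiable and strictly convex. We use the following result of [4, 8], see [7, theorem 2.1 and lemma 2.2].

**Theorem 2.1.** *For each $r>0$, problem $(\mathrm{CP}_r)$ has a unique solution $x_r$. As $r\to0$, the trajectory $(x_r)$ is bounded and its cluster points belong to $S$.*

We denote by $v$ the optimal value and by $s_i=-\Phi_i$ the slacks. Throughout the paper,

$$t=\frac1r,\qquad s_i^r=s_i(x_r),\qquad g(s)=\theta'(-s),\qquad \ell(s)=s^+g(s).$$

The function $g$ is continuous and decreases from $+\infty$ to 0 on $]-\eta,+\infty[$. The residual of a point is

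$$\rho(x)=(\Phi_0(x)-v)^++\sum_{i\ge1}\Phi_i(x)^+ .$$

The letter $C$ stands for constants independent of $r$.

**Lemma 2.2.** *For small $r$, one has $g(ts_i^r)\le C$ for all $i$, and*

$$\rho(x_r)+\sum_i g(ts_i^r)\,s_i(y)\le r\Big(C+\sum_i\ell(ts_i^r)\Big)\qquad\text{for all }y\in S.\tag{1}$$

*In particular $\rho(x_r)\to0$.*

*Proof.* Let $y\in\operatorname{dom}\Phi_0$. By convexity, $F_r(x_r+\varepsilon(y-x_r))$ is at most

$$(1-\varepsilon)\Phi_0(x_r)+\varepsilon\Phi_0(y)+r\sum_i\theta\big(-t[(1-\varepsilon)s_i^r+\varepsilon s_i(y)]\big).$$

This expression is therefore minimal on $[0,1]$ at $\varepsilon=0$, which gives

$$\sum_i g(ts_i^r)\,(s_i(y)-s_i^r)\le\Phi_0(y)-\Phi_0(x_r).\tag{2}$$

Take $y=\bar x$. The right-hand side is bounded above. If $s_i^r\ge s_i(\bar x)/2$, both $g(ts_i^r)$ and the $i$-th term are bounded. Otherwise the $i$-th term is at least $g(ts_i^r)s_i(\bar x)/2$. Hence all the $g(ts_i^r)$ are bounded.

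Slater's condition provides Lagrange multipliers, so there is $\Lambda\ge0$ with $\Phi_0-v+\Lambda\sum_{i\ge1}\Phi_i^+\ge0$. Thus $\rho\le\Phi_0-v+(\Lambda+1)\sum_{i\ge1}\Phi_i^+$. By (2), the left-hand side of (1) is at most

$$r\sum_i\ell(ts_i^r)+r\sum_{i:\,s_i^r<0}\big(\Lambda+1-g(ts_i^r)\big)\,|ts_i^r| .$$

The function $(\Lambda+1-g(z))|z|$ is bounded above on $]-\eta,0[$, and (1) follows. Finally, $r\ell(ts_i^r)\le C\max\{\delta,g(t\delta)\}$ for every $\delta>0$, so $\rho(x_r)\to0$. **Q.E.D.**

We shall consider three subclasses of programs. The second one was introduced in [7].

**Definition 2.3.** *A program is* **linear** *if $\Phi_0,\dots,\Phi_M$ are affine.*

*It is* **tubular** *if each $\Phi=\Phi_i$, $0\le i\le M$, has the following property. If Φ is finite and constant on $[x,x+\tau d]$, with $d\ne0$ and $\tau>0$, then there are $\varepsilon>0$ and a neighbourhood $V$ of $x$ such that $\sigma\mapsto\Phi(z+\sigma d)$ is nonincreasing on $[0,\varepsilon]$ for every $z\in V$ with $\Phi(z)\le\Phi(x)+\varepsilon$.*

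*It is* **Hölderian** *if on each bounded set $\operatorname{dist}(x,S)\le C\rho(x)^\beta$ for some $C,\beta>0$.*

**Remark.** Programs with semialgebraic data are Hölderian. Indeed, for a closed ball $B\supset S$, the function $\varepsilon\mapsto\sup\{\operatorname{dist}(x,S):x\in B,\ \rho(x)\le\varepsilon\}$ is semialgebraic. It tends to 0 with ε because ρ is lower semicontinuous, so it is $O(\varepsilon^\beta)$ for some $\beta>0$. In particular, linear programs are both tubular and Hölderian.

## 3. Types and $p$-centers

**Definition 3.1.** *With limits taken as $t\to+\infty$, the function θ is*

- *of* **type** $p\in\,]-\infty,1[$ *if $g(ts)/g(t)\to s^{p-1}$ for all $s>0$;*
- *of* **type** $-\infty$ *if $g(ts)/g(t)\to0$ for all $s>1$;*
- *of* **type** $1$ *if there is a positive function $a$ such that $(g(t)-g(ts))/a(t)\to\log s$ for all $s>0$.*

Since $g$ is monotone, the first and third limits are locally uniform in $s\in\,]0,+\infty[$.

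For type 1 we may, and always do, take $a(t)=g(t)-g(et)$. Then $a(ts)/a(t)\to1$. Moreover $\liminf g(t)/a(t)\ge\log s$ for every $s$, so that $a=o(g)$ and $g(ts)/g(t)\to1$.

A positive continuous function $f$ is regularly varying of index $q$ if $f(ts)/f(t)\to s^q$ for all $s>0$. In this case $f(t)=t^{q+o(1)}$. Potter's bound [5, theorem 1.5.6] gives, for each $\varepsilon>0$, a number $z_0$ such that

$$f(z)\le2\,(z/t)^{q-\varepsilon}f(t)\qquad\text{for }z_0\le z\le t.\tag{3}$$

If θ has finite type $p$, then ℓ is regularly varying of index $p$.

For the types 0 and 1 respectively, we need the following growth conditions.

$$(E_0)\qquad\text{For each }\gamma\in\,]0,1[,\quad \ell(z)/\ell(t)\to0\ \text{ as }z,t\to+\infty\text{ with }z\le t^\gamma .$$

$$(E_1)\qquad\text{For each }\gamma>0,\quad g(t)^{1+\gamma}=o(a(t)).$$

Under $(E_0)$ one has $\ell(t)\ge2\ell(z)$ when $z$ is large and $t\ge z^2$. By iteration, $\ell(t)\to+\infty$.

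**Examples.** The following are barriers, that is, $\eta=0$.

1) The logarithmic barrier is of type 0. It has $\ell\equiv1$, so $(E_0)$ fails.

2) The function $\theta(z)=-\log(-z)-\sqrt{-z}$ is of type $1/2$.

3) The barrier with $g(s)=s^{-1}\exp\sqrt{\log(e+s)}$ is of type 0 and satisfies $(E_0)$.

4) The barriers with $g(s)=1/\log(1+s)$ and $g(s)=s^{-1}+\exp(-\sqrt{\log(e+s)})$ are of type 1. Only the second satisfies $(E_1)$.

Let $I$ be the set of indices $i\ge1$ such that $s_i$ does not vanish identically on $S$. By concavity, some $y\in S$ has $s_i(y)>0$ for all $i\in I$. Set $U_p(s)=s^p/p$ for $p\ne0$ and $U_0(s)=\log s$, with $U_p(0)=-\infty$ when $p\le0$.

**Proposition and Definition 3.2.** *For each $p\in[-\infty,1]$, exactly one point $x\in S$ has the property below. It is called the* **$p$-center**.

*i. If $-\infty<p<1$: $x$ maximizes $W_p=\sum_{i\in I}U_p\circ s_i$ over $S$.*

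*ii. If $p=1$: $x$ minimizes $\sum_i s_i\log s_i$ over the set $S_1$ of maximizers of $\sum_i s_i$ on $S$.*

*iii. If $p=-\infty$: whenever $y\in S$ and $s_k(y)>s_k(x)$, there is $j$ such that $s_j(y)<s_j(x)\le s_k(x)$.*

*Proof.* *i.* The function $W_p$ is concave, upper semicontinuous and somewhere finite on the compact set $S$. On a segment of maximizers, each concave function $U_p\circ s_i$ is affine. As $U_p$ is increasing and strictly concave, each $s_i$ is then constant, and the segment is trivial by $(H_0)$.

*ii.* On the compact convex set $S_1$ the concave functions $s_i$ have a constant sum, so they are affine. By $(H_0)$ they separate the points of $S_1$. It remains to note that $s\log s$ is continuous and strictly convex on $[0,+\infty[$.

*iii.* Let $x$ maximize lexicographically over $S$ the vector of slacks arranged in increasing order. If the property failed for some $y$, a small step towards $y$ would increase this vector. This proves existence.

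Let $x\ne y$ both have the property. If all their slacks agree, then by $(H_0)$ the midpoint contradicts the property of $x$. Otherwise, consider the smallest of the numbers $s_i(x),s_i(y)$ over the indices where they differ. By symmetry we may suppose it is $s_k(x)$. The property gives $s_j(y)<s_j(x)\le s_k(x)$ for some $j$, which is absurd. **Q.E.D.**

The 0-center is the analytic center, and the $(-\infty)$-center is the lexicographic solution of [2, 9].

We record a test for the 1-center $y$. Let $x\in S_1$ and $\Delta_i=s_i(y)-s_i(x)$, so that $\sum\Delta_i=0$. By convexity of $s\log s$, we have $x=y$ as soon as

$$\Delta_i=0\ \text{ whenever }s_i(x)=0,\qquad\text{and}\qquad\sum_{i:\,s_i(x)>0}\Delta_i\log s_i(x)\ge0.\tag{4}$$

In [7, 8], centers are defined through the averages

$$A_\theta^m(y)=\limsup_{r\to0}\ r\,\theta^{-1}\Big(\frac1m\sum_{i=1}^m\theta(y_i/r)\Big),\qquad y\in\,]-\infty,0[^m .$$

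These are convex, positively homogeneous, symmetric and nondecreasing, and lie between the arithmetic mean and the maximum. Limits of this kind also occur in the theory of means, where they lead to power means (Páles and Pasteczka [17]). The next result settles the two questions raised in [7, §3 and §5.1].

**Proposition 3.3.** *i. There is θ satisfying $(H_1)$ for which the upper limit defining $A^2_\theta$ is not a limit.*

*ii. The mean of the two largest coordinates of $y\in\mathbb R^3_-$ has all the properties just listed, but it is not $A_\theta^3$ for any increasing convex θ.*

*Proof.* *i.* Let $\theta(-s)=-\log s-\frac12\sin\log s$. Then $g(s)=(1+\frac12\cos\log s)/s$ has a negative derivative, and $(H_1)$ holds. For $y=(-1,-e^\pi)$, the expression under the upper limit is $-e^z$, where $z+\frac12\sin(z+\log t)=\pi/2$. So $z$ is periodic in $\log t$. It equals $\pi/2$ exactly when $\cos\log t=0$, hence it is not constant.

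*ii.* The listed properties are clear. Suppose that this mean is $A_\theta^3$, and set $\Theta(s)=-\theta(-s)$ and $D=\Theta(3t)-\Theta(t)$. Since $A^3_\theta(-1,-1,-3)=-1$, along some sequence $t\to\infty$ we have $\Theta(tm_t)-\Theta(t)=D/3$ with $m_t\to1^+$. By concavity, eventually

$$\Theta(t)-\Theta(t/2)\ge\frac{D}{6(m_t-1)}\ge2D .$$

Thus $\Theta(t/2)+2\Theta(3t)\le3\Theta(t)$, and $A_\theta^3(-\frac12,-3,-3)\ge-1$. But the mean of the two largest coordinates is $-7/4$. **Q.E.D.**

## 4. Linear programs and regular variation

The following result assumes nothing about the behaviour of θ at $-\infty$ beyond $(H_1)$.

**Theorem 4.1.** *Suppose that the trajectory converges for every admissible linear program with one variable and three constraints. Then θ has a type $p\in[-\infty,1]$.*

*Proof.* Set $G(\tau)=g(e^\tau)$, and let ν be the measure on $\mathbb R$ with $\nu[\tau,\tau']=G(\tau)-G(\tau')$. It has full support, no atoms, and finite mass near $+\infty$. For $h,k>0$ put

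$$Q_\tau(h,k)=\frac{\nu[\tau-h,\tau]}{\nu[\tau,\tau+k]} .$$

This ratio increases with $h$ and decreases with $k$.

*Step 1.* We claim that

$$\limsup_{\tau\to\infty}Q_\tau(h,k)\le\liminf_{\tau\to\infty}Q_\tau(h',k')\qquad\text{if }h<h'\text{ and }0<k'<k.\tag{5}$$

Otherwise, choose $\kappa>0$ strictly between the two sides. Consider the admissible linear program with $\Phi_0=0$ and

$$s_1(x)=e^{-h}+x,\qquad s_2(x)=1-(1+\kappa)x,\qquad s_3(x)=e^k+\kappa x .$$

We have

$$-F_r'(x)=[g(ts_1)-g(ts_2)]-\kappa\,[g(ts_2)-g(ts_3)].$$

For $x$ near 0 this has the sign of $Q_\tau(h(x),k(x))-\kappa$, where

$$\tau=\log(ts_2),\qquad h(x)=\log(s_2/s_1),\qquad k(x)=\log(s_3/s_2).$$

Since $h(0)=h$ and $k(0)=k$, there are arbitrarily small $r$ with $F_r'(0)<0$, that is, with $x_r>0$. Now fix $x_0<0$ close enough to 0 that $h(x_0)<h'$ and $k(x_0)>k'$. Then $Q_\tau(h(x_0),k(x_0))\le Q_\tau(h',k')$, so there are arbitrarily small $r$ with $x_r<x_0$. The trajectory does not converge, and this contradiction proves (5).

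*Step 2.* For $L>0$, consider the probability measures $\nu(\tau+\cdot)/\nu[\tau,\tau+L]$ on $[0,L]$. The distribution function at $h\in\,]0,L[$ is $Q/(1+Q)$, where $Q=Q_{\tau+h}(h,L-h)$. By (5), its upper limit at $h$ is at most its lower limit at any $h'>h$. The distribution functions therefore converge outside a countable set. Hence the measures converge weakly to a probability $\pi_L$ on $[0,L]$.

For $h>0$, write $D_h(\tau)=\nu[\tau,\tau+h]$. Since $G(\tau)=\sum_{j\ge0}D_h(\tau+jh)$, we have for $0\le\lambda<\infty$

$$\frac{D_h(\tau+h)}{D_h(\tau)}\to\lambda\quad\Longrightarrow\quad\frac{G(\tau+h)}{G(\tau)}\to\lambda.\tag{6}$$

The remaining steps follow the usual pattern of regular variation theory [5, 12].

*Step 3.* Assume that $\pi_L(]0,L[)=0$ for every $L$. Given $h$, take $L=3h$. The middle third of $[0,L]$ has limiting mass 0. If $\pi_L$ charged the point $L$, we would get $D_h(\tau+h)/D_h(\tau)\to\infty$, which is impossible because $D_h(\tau)\to0$. So $\pi_L$ is the Dirac mass at 0, and $D_h(\tau+h)/D_h(\tau)\to0$. By (6), θ is of type $-\infty$.

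*Step 4.* Assume that $\pi_L(]0,L[)>0$ for some $L$. Choose a continuous $\varphi\ge0$, compactly supported in $]0,L[$, with $\int\varphi\,d\pi_L>0$. Set

$$n(\tau)=\int\varphi(\sigma-\tau)\,d\nu(\sigma),\qquad \nu_\tau=\frac{\nu(\tau+\cdot)}{n(\tau)} .$$

The measures $\nu_\tau$ converge vaguely on $]0,L[$. For small $|h|$, the ratio

$$\frac{n(\tau+h)}{n(\tau)}=\int\varphi(\sigma-h)\,d\nu_\tau(\sigma)$$

thus has a positive limit, which is continuous in $h$. By multiplicativity, this limit exists for all real $h$ and has the form $e^{bh}$. Since $n(\tau)\to0$, we have $b\le0$.

Next, $\nu_\tau(h+\cdot)=\frac{n(\tau+h)}{n(\tau)}\,\nu_{\tau+h}$. So $\nu_\tau$ converges vaguely on every interval $]h,h+L[$, hence on $\mathbb R$. The limit $\nu_\infty$ is nonzero and satisfies $\nu_\infty(h+\cdot)=e^{bh}\nu_\infty$. Thus $e^{-b\sigma}d\nu_\infty(\sigma)$ is translation invariant, and $d\nu_\infty=ce^{b\sigma}d\sigma$ with $c>0$. Consequently

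$$\frac{G(\tau)-G(\tau+h)}{n(\tau)}\to c\int_0^he^{b\sigma}d\sigma\qquad\text{for all }h\in\mathbb R .$$

If $b=0$, then θ is of type 1. If $b<0$, then $D_h(\tau+h)/D_h(\tau)\to e^{bh}$, and by (6) θ is of type $1+b$. **Q.E.D.**

## 5. Asymptotic behaviour of the trajectories

### 5.1. The classification

We say that θ is **convergent** on a class of programs if $x_r$ converges as $r\to0$ for every admissible program of the class.

**Theorem 5.1.** *Let θ satisfy $(H_1)$.*

*i. θ is convergent on linear programs if and only if it has a type $p\in[-\infty,1]$.*

*ii. θ is convergent on tubular programs if and only if it has a type $p\in[-\infty,1[$.*

*iii. θ is convergent on Hölderian programs if and only if it has a type $p\in\,]0,1[$, or has type 0 and satisfies $(E_0)$, or has type 1 and satisfies $(E_1)$.*

*iv. θ is convergent on all convex programs if and only if it has a type $p\in\,]0,1[$.*

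*In each case the limit is the $p$-center.*

**Examples.** The logarithmic barrier has oscillating trajectories, even on some Hölderian programs. Adding a square root to it, as in example 2 of §3, gives convergence for every admissible program. The barrier of example 3 converges to the analytic center for every admissible semialgebraic program, tubular or not.

The "if" parts and the identification of the limit are propositions 5.2 and 5.3. For the "only if" parts, note that all four classes contain the linear programs, so θ has a type by theorem 4.1. Propositions 5.4 and 5.5 then exclude the remaining cases.

### 5.2. The convergence results

In the next two proofs, $x\in S$ is a cluster point of the trajectory, and limits are taken along a sequence $r\to0$ for which $x_r\to x$. It suffices to show that $x$ is the $p$-center.

**Proposition 5.2.** *Let θ have type $p$. The trajectory converges to the $p$-center if $p<1$ and the program is tubular, or if $p=1$ and the program is linear.*

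*Proof.* Consider first a tubular program. Let $y\in S\setminus\{x\}$ and $d=y-x$. Let $J\subset I$ be the set of indices for which $s_i$ is constant on no segment $[x,x+\tau d]$ with $\tau>0$. Fix a small $\varepsilon\in\,]0,1[$, and put $z=x+\varepsilon d$ and $z_r=x_r+\varepsilon d$.

For $i\in J$ we have $s_i(z)>0$, since a nonnegative concave function which vanishes inside a segment vanishes on all of it. For $i\notin J$, including $i=0$, we have $\Phi_i(z)=\Phi_i(x)$, and tubularity gives $\Phi_i(z_r)\le\Phi_i(x_r)$ for small $r$. For $i=0$ this uses $\rho(x_r)\to0$. The inequality $F_r(x_r)\le F_r(z_r)$ now yields

$$\sum_{i\in J}\int_{s_i(x_r)}^{s_i(z_r)}g(t\sigma)\,d\sigma\le0.\tag{7}$$

*Case $-\infty<p<1$.* Let $y$ be the $p$-center, and suppose $y\ne x$. Divide (7) by $g(t)$. If $s_i(x)>0$, the $i$-th term tends to $U_p(s_i(z))-U_p(s_i(x))$. If $s_i(x)=0$, its lower limit is at least this quantity, as one sees by integrating from $\delta>0$ and letting $\delta\to0$.

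When $p\le0$, an index $i\in I$ with $s_i(x)=0$ would belong to $J$ and give an infinite term. So $W_p(x)$ is finite in all cases, and $W_p(z)\le W_p(x)$. By concavity $W_p(y)\le W_p(x)$, a contradiction.

*Case $p=-\infty$.* Suppose that property 3.2 *iii* fails for some $y$ and $k$, and set $m=s_k(x)$. Then $k\in J$. Every $i\in J$ with $s_i(x)\le m$ has $s_i(y)\ge s_i(x)$, hence $s_i(z)>s_i(x)$ by concavity. The corresponding terms of (7) are eventually positive.

If ε is small, we can choose $\delta>0$ so that $s_k(z)>m+3\delta$, and so that $s_i(x),s_i(z)>m+3\delta$ whenever $s_i(x)>m$. Then (7) gives

$$\delta\,g(t(m+2\delta))\le C\,g(t(m+3\delta)),$$

which is impossible for type $-\infty$.

*Case $p=1$, linear program.* Let $y\in S$ and $\Delta_i=s_i(y)-s_i(x)$. The derivative of $F_r$ at $x_r$ in the direction $y-x$ vanishes, so $\sum_ig(ts_i^r)\Delta_i=0$. Fix $\delta>0$. Put $\sigma_i^r=s_i^r$ if $s_i(x)>0$, and $\sigma_i^r=\delta$ otherwise. In the second case $\Delta_i\ge0$, so for small $r$

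$$\sum_ig(t\sigma_i^r)\,\Delta_i\le0 .$$

Dividing by $g(t)$ gives $\sum\Delta_i\le0$ in the limit. Hence $x\in S_1$.

Now let $y$ be the 1-center. As $\sum\Delta_i=0$, we may subtract $g(t)$ from each coefficient and divide by $a(t)$. In the limit,

$$\sum_{s_i(x)>0}\Delta_i\log s_i(x)+\log\delta\sum_{s_i(x)=0}\Delta_i\ge0 .$$

Letting $\delta\to0$, we obtain (4). **Q.E.D.**

Without tubularity, the translation used above is no longer available. We show instead that the constraints which are active on all of $S$ contribute a negligible amount to (1).

**Proposition 5.3.** *Let θ have type $p$. The trajectory converges to the $p$-center if $0<p<1$. It also does so if $p\in\{0,1\}$, condition $(E_p)$ holds and the program is Hölderian.*

*Proof.* Assume first $0\le p<1$. Then $\ell(t)\to\infty$. We claim that

$$\ell(ts_i^r)/\ell(t)\to0\qquad\text{for }i\notin I.\tag{8}$$

Along a subsequence where $ts_i^r$ is bounded above, $\ell(ts_i^r)$ is bounded by lemma 2.2, and (8) is clear. We may thus suppose $ts_i^r\to\infty$. If $p>0$, then (8) follows from (3), since $s_i^r\to0$.

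If $p=0$, then $\ell(z)=z^{o(1)}$, and lemma 2.2 gives $\rho(x_r)=O(r^{1/2})$. By the error bound, $\operatorname{dist}(x_r,S)=O(r^{\beta/2})$. The function $s_i$ is locally Lipschitz and vanishes on $S$, so $ts_i^r\le t^\gamma$ for some $\gamma<1$ and all small $r$. Now $(E_0)$ gives (8).

Divide (1) by $g(t)=r\ell(t)$. By (8), for every $y\in S$,

$$\sum_{i\in I}\frac{g(ts_i^r)}{g(t)}\,\big(s_i(y)-(s_i^r)^+\big)\le o(1).$$

If $s_i(x)=0$, the ratio $g(ts_i^r)/g(t)$ tends to $+\infty$. Choosing $y$ with $s_i(y)>0$ for all $i\in I$, we deduce that $s_i(x)>0$ for all $i\in I$. We can then pass to the limit for an arbitrary $y\in S$:

$$\sum_{i\in I}s_i(x)^{p-1}\big(s_i(y)-s_i(x)\big)\le0 .$$

By concavity of $U_p$, this gives $W_p(y)\le W_p(x)$.

Assume now $p=1$, and let $y$ be the 1-center. Put $\sigma_i=(s_i^r)^+$ and $R_r=\sum_i(s_i(y)-\sigma_i)$. Lemma 2.2 and (3) give $\ell(ts_i^r)=O(\ell(t))$, hence $\rho(x_r)=O(g(t))$. Since $y\in S_1$, the error bound implies $R_r\ge-Cg(t)^\beta$. From (1) we get

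$$\sum_i\frac{g(ts_i^r)-g(t)}{a(t)}\,\big(s_i(y)-\sigma_i\big)+\frac{g(t)}{a(t)}R_r\le\frac{Cr}{a(t)}\to0.\tag{9}$$

By $(E_1)$, the last term on the left has a nonnegative lower limit. With $\Delta_i=s_i(y)-s_i(x)$, the $i$-th term of the sum tends to $-\Delta_i\log s_i(x)$ if $s_i(x)>0$, and to $+\infty$ if $s_i(x)=0<s_i(y)$.

If $s_i(x)=s_i(y)=0$, this term tends to 0. To see this, apply (3) to $f=a$ with $q=0$ and $\varepsilon=1/2$. When $t\sigma_i\le z_0$, the term is $O(r/a(t))$. Otherwise, with $K=\lceil\log(1/\sigma_i)\rceil$,

$$0\le\sigma_i\,\frac{g(t\sigma_i)-g(t)}{a(t)}\le\sigma_i\sum_{k=0}^{K-1}\frac{a(t\sigma_ie^k)}{a(t)}\le2K\sigma_i^{1/2}\to0 .$$

All the terms on the left of (9) are thus bounded below, hence also above. As $g/a\to\infty$, we get $R_r\to0$, that is, $x\in S_1$. Passing to the limit in (9) gives (4). **Q.E.D.**

### 5.3. Two non convergence results

Both constructions use two variables $(u,w)$ and three constraints.

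**Proposition 5.4.** *If θ is of type 1, there is an admissible tubular program whose trajectory does not converge. If $(E_1)$ fails, this program can also be taken Hölderian.*

*Proof.* Write $n=\sqrt{u^2+w^2}$ and consider

$$\Phi_0=\phi(w),\qquad s_1=3-n,\qquad s_2=u-1,\qquad s_3=1+w,$$

where φ is strictly convex and $C^1$, with $\phi(0)=\phi'(0)=0$. This program is admissible, with $S=[1,3]\times\{0\}$. It is tubular: $n$ is constant on no nontrivial segment, and $\Phi_0$ is constant exactly on the horizontal ones. The optimality conditions for $(\mathrm{CP}_r)$ are

$$\frac un\,g(t(3-n))=g(t(u-1)),\qquad \phi'(w)=g(t(1+w))-\frac wn\,g(t(3-n)).\tag{10}$$

Fix $u\in\{9/4,5/2\}$. At $w=0$, the left-hand side of the first equation exceeds the right-hand side. For any fixed small $w>0$, their ratio tends to $u/n<1$ as $t\to\infty$. So for large $t$ this equation has a root $w(t)>0$, with $w(t)\to0$. At this root $n/u-1=O(a(t)/g(t))$, whence

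$$w(t)^2=O\big(a(t)/g(t)\big).\tag{11}$$

The right-hand side $f(t)$ of the second equation is then equivalent to $g(t)$.

Let $u_k$ alternate between $9/4$ and $5/2$. Choose $t_k\to\infty$ so fast that the corresponding values $w_k$ and $f_k$ decrease strictly to 0. Define $\phi'$ as the continuous function with $\phi'(w_k)=f_k$ which is affine on each $[w_{k+1},w_k]$ and has slope 1 outside $[0,w_1]$. By (10), $x_{1/t_k}=(u_k,w_k)$, so the trajectory does not converge.

If $(E_1)$ fails, we can choose the $t_k$ with $a(t_k)\le Cg(t_k)^{1+\gamma}$ for some $\gamma>0$. By (11), $f_k\ge cw_k^q$ with $q=\max\{1,2/\gamma\}$ and $c>0$. Since $w^q$ is convex, $\phi'(w)\ge cw^q$ on $[0,w_1]$. On bounded sets, φ is therefore at least a positive multiple of $|w|^{q+1}$, and the program is Hölderian. **Q.E.D.**

The next example follows the idea of [7, §5.3] and [10]: the objective is tilted in alternate directions at smaller and smaller distances from $S$.

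**Proposition 5.5.** *Let θ have type $p\in[-\infty,0]$.*

*i. There is an admissible program with affine constraints and a $C^\infty$ objective whose trajectory does not converge.*

*ii. If $p<0$, or if $p=0$ and $(E_0)$ fails, there is an admissible Hölderian program whose trajectory does not converge.*

*Proof.* Let ψ be either 0 or $(w^+)^{q+1}/(q+1)$ with $q\ge1$. Suppose for the moment that we have $\kappa>0$ and positive sequences with $\delta_k\to0$, $t_k\delta_k\to\infty$ and

$$m_k:=\delta_k\,g(4t_k\delta_k)\ge\kappa\,g(t_k/2),\qquad \psi'(4\delta_k)=o\big(g(4t_k\delta_k)\big).\tag{12}$$

The numbers $c_k=g(t_k\delta_k)$ tend to 0. After extracting a subsequence, we may assume that $\sum_jc_j\le g(1)/2$ and that for all $k$

$$4\delta_{k+1}\le\delta_k\le1,\qquad g(2t_k)<\frac{g(1)}2,\qquad\sum_{j>k}c_j\le\frac{m_k}8,\qquad\psi'(4\delta_k)\le\frac{g(4t_k\delta_k)}4 .$$

Let χ be a $C^\infty$ convex function which vanishes exactly on $]-\infty,0]$ and has slope 1 on $[1,+\infty[$. Set $s_1=1-u$, $s_2=1+u$, $s_3=w$ and

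$$\Phi_0(u,w)=\psi(w)+\sum_j\delta_jc_j\,\chi\Big(\frac w{\delta_j}-2-(-1)^ju\Big).$$

The series converges locally in $C^1$. The program is admissible, with $S=[-1,1]\times\{0\}$ and $v=0$. It is Hölderian when $\psi\ne0$, since $\Phi_0\ge\psi$.

Let $t=t_k$ and $x_r=(u,w)$. Write $\chi_j'\in[0,1]$ for the derivative of χ in the $j$-th term. The optimality conditions are

$$\psi'(w)+\sum_jc_j\chi_j'=g(tw),\qquad\sum_j(-1)^j\delta_jc_j\chi_j'=g(t(1-u))-g(t(1+u)).$$

If $|u|\ge1$, the right-hand side of the second equation would have modulus greater than $g(1)/2$. So $|u|<1$. If $w\ge4\delta_k$, we would have $\chi_k'=1$ and $c_k>g(tw)$, against the first equation. So $w<4\delta_k$, and therefore $\chi_j'=0$ for all $j<k$.

The first equation now gives $\delta_kc_k\chi_k'\ge\frac34m_k-\frac18m_k$. The second then gives

$$(-1)^k\big[g(t(1-u))-g(t(1+u))\big]\ge\frac{m_k}2\ge\frac\kappa2\,g(t/2).$$

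Hence $u$ has the sign $(-1)^k$. Moreover, the bracket is $o(g(t/2))$ along any sequence with $u\to0$ and $t\to\infty$. For finite $p$ this follows from local uniform convergence, and for $p=-\infty$ from the bound $g(3t/4)$. So $|u|$ stays away from 0, and the trajectory does not converge.

It remains to produce sequences satisfying (12).

*i.* Take $\psi=0$ and $\delta_k=4^{-k-2}$. For fixed $k$, as $t\to\infty$, the ratio $\delta_kg(4t\delta_k)/g(t/2)$ tends to $(8\delta_k)^p/8\ge1/8$, or to $+\infty$ if $p=-\infty$. Choose $t_k\ge k/\delta_k$ so large that (12) holds with $\kappa=1/16$ and that $c_k\le\delta_k^k$. The derivatives of order $j\ge1$ of the $k$-th term are $O(c_k\delta_k^{1-j})$. These bounds are summable in $k$, so $\Phi_0$ is $C^\infty$.

*ii.* Let $p<0$. Then $\ell(t)\to0$; for $p=-\infty$ this follows from $g(2t)/g(t)\to0$. Take $q=1$ and $\delta_k=k/t_k$, with $t_k$ so large that $2\ell(t_k/2)\le kg(4k)$ and $\delta_k\le g(4k)/k$. Then (12) holds with $\kappa=1$.

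Let $p=0$ and suppose that $(E_0)$ fails. There are $\gamma\in\,]0,1[$, $c>0$ and $z_k,t_k\to\infty$ with $z_k\le t_k^\gamma$ and $\ell(z_k)\ge c\,\ell(t_k)$. Take $\delta_k=z_k/(4t_k)$ and $q=3/(1-\gamma)$. Then $m_k\ge cg(t_k)/4$, while $g(t_k/2)\sim2g(t_k)$. Also $\psi'(4\delta_k)\le t_k^{-3}$, while $g(z_k)\ge g(t_k)\ge t_k^{-2}$ for large $k$. So (12) holds. **Q.E.D.**

This completes the proof of theorem 5.1.

### 5.4. Extension to semidefinite programming

The proof of proposition 5.3 adapts to a matrix constraint. Consider

$$(\mathrm{SDP})\qquad\operatorname{Inf}\{\Phi_0(x)\,:\,Z(x)\succeq0\},$$

where $\Phi_0$ is linear and $Z$ is an injective affine map into the symmetric matrices. Assume that $Z(\bar x)\succ0$ for some $\bar x$, and that the optimal set $S$ is nonempty and compact. Let $E$ be the sum of the ranges of the matrices $Z(y)$, $y\in S$. The analytic center of $S$ is the maximizer of $\log\det(Z(y)|_E)$ over $S$. By [13], the logarithmic barrier need not select it.

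**Theorem 5.6.** *Let θ satisfy $(H_1)$ with $\eta=0$. Suppose either that θ has type $p\in\,]0,1[$, or that it has type $p=0$, satisfies $(E_0)$ and has ℓ nondecreasing near $+\infty$. Then, as $r\to0$, the minimizer $x_r$ of*

$$\Phi_0(x)+r\operatorname{tr}\theta(-Z(x)/r)$$

*converges to the unique maximizer of $\operatorname{tr}U_p(Z(y)|_E)$ over $S$. In particular, the barrier of example 3 in §3 selects the analytic center, whether or not strict complementarity holds.*

*Proof.* As $S$ is compact, $\Phi_0(x)\ge c|x|-C$ on the feasible set, for some $c>0$. For $s,z>0$, convexity gives $r\theta(-ts)\ge r\theta(-z)-g(z)s$. Fixing $z$ with $g(z)$ small, we see that the penalized functions are uniformly coercive for $r\le1$. They are also closed, strictly convex and uniformly bounded above at $\bar x$. Hence $x_r$ exists, is unique and stays bounded.

Let $(e_j^r)$ be an orthonormal basis of eigenvectors of $Z(x_r)$, with eigenvalues $\sigma_j^r>0$. For $y\in\mathbb R^N$ put $y_j^r=\langle Z(y)e_j^r,e_j^r\rangle$. The optimality of $x_r$ reads

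$$\Phi_0(x_r)-\Phi_0(y)+\sum_jg(t\sigma_j^r)\,y_j^r=r\sum_j\ell(t\sigma_j^r).\tag{13}$$

Taking $y=\bar x$ shows, as in lemma 2.2, that the $g(t\sigma_j^r)$ are bounded. Since $\ell(t)\to\infty$, it follows that $\ell(t\sigma_j^r)=O(\ell(t))$, by (3) if $p>0$ and by monotonicity if $p=0$. Taking $y\in S$, we get $0\le\Phi_0(x_r)-v=O(g(t))$.

Consider a sequence $r\to0$ along which $x_r\to x$ and the eigenvectors converge. Then $x\in S$. Let $\sigma_j$ and $y_j$ be the limits of $\sigma_j^r$ and $y_j^r$. For $y\in S$, divide (13) by $g(t)$. The right-hand side stays bounded, so $y_j=0$ whenever $\sigma_j=0$. Thus $\ker Z(x)\subset\ker Z(y)$ for all $y\in S$, and the range of $Z(x)$ is $E$.

If $\sigma_j=0$, then $\ell(t\sigma_j^r)/\ell(t)\to0$. For $p>0$ this is proved as (8) was. For $p=0$, the problem is semialgebraic, so $\operatorname{dist}(x_r,S)$ is bounded by a positive power of $r$. Every $Z(y)$ with $y\in S$ has rank at most $\dim E$, and ordered eigenvalues are Lipschitz. Hence $\sigma_j^r=O(\operatorname{dist}(x_r,S))$, and we conclude from $(E_0)$ as in the proof of (8).

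In the limit we obtain

$$\sum_{j:\,\sigma_j>0}\sigma_j^{p-1}(y_j-\sigma_j)\le0\qquad\text{for all }y\in S.$$

This is the first-order condition for $x$ to maximize the strictly concave function $y\mapsto\operatorname{tr}U_p(Z(y)|_E)$ over $S$. **Q.E.D.**
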